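# The exact rate of projection pursuit density approximation, and its acceleration by restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit approximates a density $f$ on $\mathbb R^d$ by correcting one marginal of an instrumental density at each step. Huber (1985) and Touboul (2009) state convergence results, but give no rate in the number $k$ of steps. We determine this rate. On frequencies up to $N$, where $1\le N^{d-1}\le k$, the worst-case $L^2$ error of the best of the first $k$ iterates of Huber's algorithm has exact order $\sqrt{N^{d-1}/k}$. For $d\ge4$ the bounded-Lipschitz error has exact order $k^{-1/(d-1)}$, and no other choice of directions does better. We then add $O(\ln k)$ restarts. For compactly supported perturbations of a Gaussian with any Sobolev smoothness $\beta>0$, the error becomes $O(k^{-2\beta/(d-1)})$ in every regular $\Phi$-divergence. No sequence of $k$ marginal corrections beats this order. When $f$ is estimated from a sample, we obtain a joint limit in $k$ and in the sample size, at the minimax rate.

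## 1. Outline of the article

Projection pursuit describes a multivariate density through one-dimensional views. Friedman, Stuetzle and Schroeder (1984) and Huber (1985) proposed to find the view in which the current approximation is worst, correct it, and repeat. This article asks how many corrections are needed.

Throughout, $d\ge2$, directions are unit vectors, and $B_R$ is the centred ball of radius $R$. If $X$ has density $p$, then $p_a$ is the density of $a^\top X$, and $p_V$ is that of the orthogonal projection of $X$ on a subspace $V$. We write
$$K(p,q)=\int p\ln\frac pq,\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \Phi(q,p)=\int\varphi\Big(\frac qp\Big)p .$$
We call $\Phi$ *regular* if $\varphi$ is convex and $C^2$ on $(0,\infty)$, with $\varphi(1)=0$ and $\varphi''(1)>0$. Both relative entropies and all Cressie–Read divergences are regular.

### 1.1 Huber's synthetic approach

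Given an instrumental density $g^{(0)}=g$ and directions $a_1,a_2,\dots$, a *run* is the sequence
$$g^{(k)}(x)=g^{(k-1)}(x)\,\frac{f_{a_k}(a_k^\top x)}{g^{(k-1)}_{a_k}(a_k^\top x)}.\tag{1.1}$$
The ratio is taken to be $0$ where its denominator vanishes. The *gain* of step $k$ is $\delta_k=K(f_{a_k},g^{(k-1)}_{a_k})$. If $K_0=K(f,g)$ is finite, the chain rule gives
$$K(f,g^{(k)})=K(f,g^{(k-1)})-\delta_k,\qquad\text{hence}\qquad\sum_k\delta_k\le K_0.\tag{1.2}$$

*Huber's rule* takes the direction of largest gain. By (1.2) this gain tends to zero, so $g^{(k)}\to f$ weakly. Huber (1985, Section 14) also states uniform and $L^1$ convergence when $f$ has a Gaussian convolution factor.

### 1.2 Touboul's approach

Touboul (2009) keeps (1.1) and chooses $a_k$ to minimise $\Phi(g^{(k)},f)$. His Theorems 3.1 and 3.2 compare the sample iterate with $g^{(k)}$ for fixed $k$. His Propositions 3.4 and C.2 assert that $g^{(k)}\to f$. His Theorem 3.4 asserts that the kernel-smoothed sample iterate tends to $f$ when first $k$, and then the sample size $n$, goes to infinity. These last three statements contain no rate and do not say how $k$ should depend on $n$.

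**Remark 1.1.** The proof of his Proposition C.2 infers from (1.2) that the full relative entropy tends to zero, whereas (1.2) only gives $\delta_k\to0$. We use none of the strong convergence statements above.

### 1.3 Proposal

We replace these limits by bounds that hold for each $k$, and we prove matching lower bounds. The main results are the exact rate of Huber's algorithm (Theorems 3.1–3.3), a barrier for every choice of directions (Theorem 3.4), and a restarted algorithm which reaches that barrier in $\Phi$-divergence (Theorem 3.5).

We know of no published rate of convergence to $f$ for the iteration (1.1). The closest work is the following.

- Jones (1987) proved strong convergence of the regression analogue.
- Bobkov and Götze (2024) bound the Kantorovich distance by its one-dimensional counterparts; see also Niles-Weed and Shkrob (2026). Combined with (1.2), the Bobkov–Götze inequality gives the order $k^{-1/(d+2)}$ for compactly supported laws. We obtain $k^{-1/\max(d-1,2)}$.
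- Gerber, Jiang, Polyanskiy and Sun (2023) compare total variation with half-space discrepancy for smooth densities.
- Draxler et al. (2023) and Thurin, Boyer and Nadjahi (2026) study rates for schemes that transport marginals instead of reweighting them.
- Maiorov (1999) found the exponent $\beta/(d-1)$ for best approximation by sums of ridge functions.

Our upper bounds combine Huber's identity (1.2) with the Fourier slice argument of tomography (Natterer, 1986). Bobkov and Götze and Gerber et al. also argue through Fourier transforms. Restarting is a standard device in convex optimisation (Nemirovskii and Nesterov, 1985).

## 2. The algorithm

### 2.1 The model

Put $\varepsilon(q)=\sup_a h(f_a,q_a)$.

**Definition 2.1.** Let $0<\kappa\le1$. A run is *admissible* if, for every $k$,
$$\delta_k\ge\kappa\,\varepsilon(g^{(k-1)})^2 .\tag{2.1}$$

**Example 2.1.** Since $h^2\le K$, Huber's rule is admissible with $\kappa=1$. For $\kappa<1$, directions satisfying (2.1) always exist. Touboul's criterion, for any $\Phi$, becomes admissible when the search is restricted to them.

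**Example 2.2.** Suppose $c(\sqrt x-1)^2\le\varphi(x)\le C(x-1-\ln x)$, as for the Hellinger divergence. Then maximising $\Phi(g_a^{(k-1)},f_a)$ over $a$ is admissible with $\kappa=c/C$.

After $k$ steps we retain $g^{[k]}=g^{(i)}$, where $i\in\{0,\dots,k-1\}$ is the first minimiser of $\delta_{i+1}$. This choice uses only the gains already computed. For an admissible run, (1.2) gives
$$\varepsilon(g^{[k]})^2\le\frac{K_0}{\kappa k}.\tag{2.2}$$

Let $\hat u(\xi)=\int e^{-i\xi^\top x}u(x)dx$. We denote by $P_Nu$ the function with Fourier transform $\hat u\,\mathbf 1_{|\xi|\le N}$. The Sobolev norm is given by $\|u\|_{(\beta)}^2=(2\pi)^{-d}\int(1+|\xi|^2)^\beta|\hat u|^2$.

### 2.2 Restarts

Let $g$ be Gaussian, and fix $R_0\ge1$ and $\Lambda\ge2$. Let $\mathcal C$ be the set of densities $p$ such that $g/\Lambda\le p\le\Lambda g$, and $p=g$ outside $B_{R_0}$. This set is closed and convex in $L^2$.

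Fix an integer $A$ and put $G_0=g$. Round $l=0,1,2,\dots$ has two parts.

1. Perform $A2^{l(d-1)}$ admissible steps from the instrumental density $G_l$, and call the retained iterate $q_l$.
2. Let $G_{l+1}$ be the $L^2$ projection of $g+P_{2^l}(q_l-g)$ on $\mathcal C$.

The first $k$ steps involve $O(\ln k)$ restarts, and a restart does not consult $f$.

### 2.3 Stochastic outline of the algorithm

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ and empirical measure $\mathbb P_n$. Let $f_n$ be the Gaussian kernel estimate with bandwidth $1/N$. Its marginals are one-dimensional kernel estimates.

We perform $k$ admissible steps with target $f_n$, starting from the Gaussian with the mean and covariance of $f_n$. The directions are chosen measurably. If $\check g_n^{[k]}$ is the retained iterate, the estimator is
$$\tilde f_n=Q_N\check g_n^{[k]},$$
where $Q_N$ is the Fourier multiplier $e^{|\xi|^2/(2N^2)}\mathbf 1_{|\xi|\le N}$.

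## 3. Results

### 3.1 Convergence results

#### 3.1.1 Hypotheses on $f$

Let $\sigma_V$ be the uniform probability on the unit sphere of $V$. Put $M_V=\int\|f_a\|_\infty\,d\sigma_V(a)$ and $M=M_{\mathbb R^d}$. We use two hypotheses.

**(H1)** $K_0=K(f,g)<\infty$.

**(H2)** $M<\infty$.

Hypothesis (H2) holds if $f(x)\le C(1+|x|)^{-d}$, or if $f$ has a nondegenerate Gaussian convolution factor.

Let $\gamma$ and $\gamma_1$ be the standard Gaussian densities on $\mathbb R^d$ and $\mathbb R$. The lower bounds use $g=\gamma$ and the class
$$\mathcal F=\{f\text{ a }C^\infty\text{ density with mean }0\text{ and covariance }I:\ \tfrac12\gamma\le f\le\tfrac32\gamma\}.$$
On $\mathcal F$, the quantities $K_0$ and $M$ and each moment are uniformly bounded. Below, $c$ and $C$ are positive constants independent of $k$, $N$ and $n$.

#### 3.1.2 The error after $k$ steps

Let $v_j$ be the volume of the unit ball of $\mathbb R^j$, and let $c_j^2=(2\pi)^{-j}v_j$.

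**Theorem 3.1.** *Assume (H1), and let the run be admissible. For every subspace $V$ of dimension $j\ge1$, every $N>0$ and every $k\ge1$,*
$$\|P_N(g_V^{[k]}-f_V)\|_2\le c_j\left(\sqrt{\frac{4\pi jM_VK_0N^{j-1}}{\kappa k}}+\frac{K_0N^{j/2}}{\kappa k}\right).$$

A single run thus controls all $j$-dimensional views, at a rate that does not involve $d$. For $V=\mathbb R^d$ and $1\le N^{d-1}\le k$, the bound under (H2) is $C\sqrt{N^{d-1}/k}$. The next theorem shows that this order is exact over the whole range.

**Theorem 3.2.** *There is $c>0$, depending only on $d$, with the following property. Whenever $1\le N^{d-1}\le k$, there is $f\in\mathcal F$ for which every run of Huber's rule from $\gamma$ satisfies*
$$\min_{0\le i\le k}\|P_N(g^{(i)}-f)\|_2\ge c\sqrt{N^{d-1}/k}.$$

**Remark 3.1.** The same two-sided order holds when $P_N$ is replaced by Gaussian kernel smoothing with bandwidth $1/N$. The upper bound follows from Lemma A.1. The lower bound follows because the Gaussian multiplier is at least $e^{-1/2}$ on $B_N$.

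We now remove the smoothing. For $1\le R\le\infty$, let $\mathrm{BL}_R(p,q)$ be the supremum of $|\int u\,(p-q)|$ over the $1$-Lipschitz functions $u$ with $|u|\le1$ that vanish outside $B_R$. Thus $\mathrm{BL}_\infty$ is the bounded-Lipschitz metric.

**Theorem 3.3.** *Assume (H1) and (H2), and let the run be admissible. For finite $R$,*
$$\mathrm{BL}_R(g^{[k]},f)\le Ck^{-1/\max(d-1,2)}.$$
*The bound also holds for $R=\infty$ if $d\ge4$ and $f$ has a moment of order $\mu>d/(d-3)$. The constant depends only on $d$, $\kappa$, upper bounds for $K_0$ and $M$, and either $R$ or $\mu$ and the moment.*

*Conversely, for each $k$ there is $f\in\mathcal F$ for which every run of Huber's rule from $\gamma$ satisfies*
$$\min_{i\le k}\mathrm{BL}_1(g^{(i)},f)\ge ck^{-1/\max(d-1,2)}.$$

If $g$ has bounded support, the same upper bound therefore holds for the Kantorovich distance.

#### 3.1.3 A barrier for every choice of directions

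The following theorem allows the directions to depend on $f$ in any way. In particular, it applies to Touboul's criterion for every $\Phi$.

**Theorem 3.4.** *Let $\beta>0$ and let $\Phi$ be regular. For each $k$ there is $f\in\mathcal F$, equal to $\gamma$ outside $B_1$ and with $\|f-\gamma\|_{(\beta)}\le1$, such that every run from $\gamma$ satisfies*
$$\|g^{(i)}-f\|_1\ge ck^{-\beta/(d-1)},\qquad\Phi(g^{(i)},f)\ge ck^{-2\beta/(d-1)}\qquad(i\le k).$$
*There is also $f\in\mathcal F$ such that every run from $\gamma$ satisfies $\min_{i\le k}\mathrm{BL}_1(g^{(i)},f)\ge ck^{-1/(d-1)}$.*

For $d\ge3$, Huber's rule is consequently optimal among all rules in the sense of Theorem 3.3.

### 3.2 Convergence of the restarted algorithm

Suppose $\|f\|_{(\beta)}<\infty$. Theorem 3.1 with $N=k^{1/(2\beta+d-1)}$ gives
$$\|P_Ng^{[k]}-f\|_2\le Ck^{-\beta/(2\beta+d-1)}.$$
This exponent is always below $1/2$. Restarts remove the limitation.

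**Theorem 3.5.** *Let $\beta>0$, $f\in\mathcal C$ and $\|f-g\|_{(\beta)}\le L$. Let $A$ exceed a threshold depending only on $d,\beta,\kappa,g,R_0,\Lambda$. Then*
$$\|G_l-f\|_2\le2^{\beta+1}L\,2^{-l\beta}\qquad\text{for all }l.$$
*Suppose the $k$-th step overall belongs to round $l$ and produces the density $q$. Then, for every regular $\Phi$,*
$$K(f,q)\le CL^2k^{-2\beta/(d-1)},\qquad\Phi(G_l,f)\le CL^2k^{-2\beta/(d-1)}.$$

The first of these two bounds concerns every iterate, without smoothing. Both have the order of the barrier in Theorem 3.4, whose examples lie in $\mathcal C$ when $g=\gamma$. A value of $A$ suitable for $\beta$ also suits every smaller smoothness.

### 3.3 A stopping rule and the estimation of $f$

Fix $\tau>0$, and stop at the first $i$ with $\delta_{i+1}\le\tau$. By (1.2), this happens for some $i\le K_0/\tau$. The upper bounds of Section 3.1 use only (2.2), so they hold for this iterate with $K_0/k$ replaced by $\tau$.

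For the sample version, the iterated limit becomes a joint one.

**Theorem 3.6.** *Let $f\in L^2$ satisfy (H2) and have a finite second moment.*

*(i) If $N\ge1$, $N^d\le n$ and $N^{d-1}\le k$, then*
$$\mathbb E\|\tilde f_n-f\|_2\le\|f-P_Nf\|_2+c_d\sqrt{N^d/n}+C\sqrt{N^{d-1}/k}.$$

*(ii) If $N\to\infty$, $N^d\ln n/n\to0$ and $N^{d-1}/k\to0$ as $n\to\infty$, then $\|\tilde f_n-f\|_2\to0$ almost surely.*

If $\|f\|_{(\beta)}<\infty$, take $N=n^{1/(2\beta+d)}$ and any $k\ge n/N$. The risk is then $O(n^{-\beta/(2\beta+d)})$, which is the classical minimax order (Ibragimov and Khas'minskii, 1983).

### 3.4 The co-support

After standardisation, Touboul's factorisation with a Gaussian component reads $f=f_V\otimes\gamma_{V^\perp}$, with $g=\gamma$. He calls $V$ the co-support.

**Proposition 3.1.** *Assume this factorisation and (H1). Under Huber's rule, every direction with positive gain lies in $V$. Moreover $g^{(k)}=g_V^{(k)}\otimes\gamma_{V^\perp}$, and $(g_V^{(k)})$ is a run of Huber's rule for $f_V$. In particular,*
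$$\mathrm{BL}_\infty(g^{(k)},f)=\mathrm{BL}_\infty(g_V^{(k)},f_V).$$

If $j=\dim V\ge4$ and $f_V$ satisfies the hypotheses of Theorem 3.3, the error is therefore $O(k^{-1/(j-1)})$. The constant does not depend on $d$.

### 3.5 The convolution product

**Corollary 3.1.** *Let $f$ be the convolution of a probability law with $\mathcal N(0,b^2I)$, $b>0$. Assume (H1), and let the run be admissible. With $N=2b^{-1}\sqrt{\ln k}$ and $k\ge2$,*
$$\|P_Ng^{[k]}-f\|_2\le C\frac{(\ln k)^{(d-1)/4}}{\sqrt k},\qquad\|P_Ng^{[k]}-f\|_\infty\le C\frac{(\ln k)^{(2d-1)/4}}{\sqrt k}.$$

## Limits of the results

Without restarts, our bounds concern the retained iterate. We claim neither a rate for the last iterate nor $L^1$ convergence of the unsmoothed iterates. Touboul's unrestricted criterion is covered by Theorem 3.4, but our upper bounds require (2.1).

Theorem 3.5 assumes that $f=g$ outside a ball. Its iterates are products of ridge functions with the current instrumental density $G_l$, rather than with $g$. Theorem 3.4, with which we compare it, concerns runs without restarts.

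## Conclusion

In the worst case, Huber's algorithm needs of order $N^{d-1}$ corrections to resolve a density at scale $1/N$. Beyond that point, the error at this scale falls like $k^{-1/2}$ and no faster. Restarting turns each such reduction into a contraction, which yields the order $k^{-2\beta/(d-1)}$ for every smoothness.

## Appendix A. Reminders

### A.1 Divergences

We use the following standard facts.

- **Chain rule.** The relative entropy of two joint laws equals that of their first marginals plus the mean relative entropy of their conditional laws.
- **Comparisons.** We have $h^2(p,q)\le K(p,q)\le\int(p-q)^2/q$, and Pinsker's inequality $\|p-q\|_1^2\le2K(p,q)$.
- **McDiarmid's inequality (1989).** Suppose $Z$ is a function of $n$ independent variables, and changing one of them changes $Z$ by at most $b$. Then $\mathbb P(Z\ge\mathbb EZ+t)\le e^{-2t^2/(nb^2)}$.

**Property A.1.** *Let $\Phi$ be regular and $p>0$. Then $\Phi(q,p)\ge c\|q-p\|_1^2$. If $q/p$ stays in a fixed compact subset of $(0,\infty)$, then $\Phi(q,p)\le C\int(q-p)^2/p$.*

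*Proof.* Subtracting from $\varphi$ its tangent at $1$ does not change $\Phi$. The upper bound is then Taylor's formula. Convexity and $\varphi''(1)>0$ give $\varphi(x)\ge c\,\omega(|x-1|)$, where $\omega(t)=t^2/(1+t)$ is convex. Jensen's inequality and $\|q-p\|_1\le2$ give the lower bound. ∎

### A.2 A useful lemma

**Lemma A.1.** *Let $f$ and $q$ be densities on $\mathbb R^j$ with $\sup_ah(f_a,q_a)\le\varepsilon$. Let $M$ be the spherical mean of $\|f_a\|_\infty$, and let $m$ be a bounded function on $[0,\infty)$. Then*
$$\big\|m(|\cdot|)(\hat q-\hat f)\big\|_2\le\sqrt{4\pi jv_jM}\;\varepsilon\,\sup_{\tau>0}\tau^{(j-1)/2}|m(\tau)|+\varepsilon^2\|m(|\cdot|)\|_2 .$$

*Proof.* Fix $a$ and put $\eta=\sqrt{q_a}-\sqrt{f_a}$. Then $q_a-f_a=2\sqrt{f_a}\,\eta+\eta^2$. The function $\tau\mapsto(\hat q-\hat f)(\tau a)$ is the Fourier transform of $q_a-f_a$. It therefore equals $U+W$, where
$$\int|U|^2d\tau\le8\pi\|f_a\|_\infty\varepsilon^2,\qquad|W|\le\|\eta^2\|_1\le\varepsilon^2 .$$
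The first bound is Plancherel's identity.

Apply the triangle inequality in $L^2\big(|m(|\tau|)|^2|\tau|^{j-1}d\tau\big)$, and then in $L^2$ of the uniform probability $\sigma$ on the sphere. The result follows from the polar formula
$$\int_{\mathbb R^j}F=\frac{jv_j}2\iint_{\tau\in\mathbb R} F(\tau a)|\tau|^{j-1}d\tau\,d\sigma(a).\qquad∎$$

## Appendix B. Study of the worst-case densities

### B.1 A perturbation that is small in every projection

Fix a nonzero $\chi_0\in C_c^\infty((0,1))$, small enough that
$$\chi(x)=\chi_0(|x|)\operatorname{Im}(x_1+ix_2)^3$$
satisfies $|\chi|\le\gamma/4$. For $\nu\ge1$ put $s_\nu(x)=\chi(x)\cos(\nu|x|^2/2)$. Let $e_1,e_2$ be the first two coordinate vectors.

**Lemma B.1.** *The following hold with constants independent of $\nu$.*

*(a) The function $s_\nu$ is orthogonal to all polynomials of degree at most $2$, and $(s_\nu)_{e_1}=0$.*

*(b) We have $\|s_\nu\|_2\ge c$, $\|\nabla s_\nu\|_\infty\le C\nu$ and $\|s_\nu\|_{(\beta)}\le C_\beta\nu^\beta$.*

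*(c) We have $\sup_a\int(s_\nu)_a^2/\gamma_1\le C\nu^{1-d}$.*

*Proof.* (a) In the polar angle $\omega$ of $(x_1,x_2)$, the function $s_\nu$ is a multiple of $\sin3\omega$. A polynomial of degree at most $2$ contains only harmonics of order at most $2$. The marginal vanishes because $s_\nu$ is odd in $x_2$.

(b) The norm $\|s_\nu\|_2$ is positive and continuous in $\nu$. It tends to $\|\chi\|_2/\sqrt2$ by the Riemann–Lebesgue lemma in the variable $|x|^2$. The upper bounds follow from Leibniz's rule, and by interpolation when $\beta$ is not an integer.

(c) We have
$$(s_\nu)_a(t)=\operatorname{Re}\Big(e^{i\nu t^2/2}\int_{a^\perp}\chi(ta+y)e^{i\nu|y|^2/2}dy\Big).$$
The Fourier transform of $e^{i\nu|y|^2/2}$ on $a^\perp$ has constant modulus $(2\pi/\nu)^{(d-1)/2}$. The Fourier transforms of the functions $y\mapsto\chi(ta+y)$ are bounded in $L^1$, uniformly in $(a,t)$. Parseval's formula gives $|(s_\nu)_a(t)|\le C\nu^{(1-d)/2}\mathbf 1_{|t|\le1}$. ∎

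### B.2 Densities that distract Huber's rule

We now add $k$ rapid oscillations, each offering a larger gain than $s_\nu$. Huber's rule spends its first $k$ steps on them.

**Lemma B.2.** *There is $c_0\in(0,1]$, depending only on $d$, with the following property. Let $1\le\nu^{d-1}\le k$ and $\theta=c_0\sqrt{\nu^{d-1}/k}$. There are densities $f^\lambda\in\mathcal F$, defined for large integers $\lambda$, such that, for any choice of runs of Huber's rule from $\gamma$ with targets $f^\lambda$,*
$$\int u\,(f^\lambda-g^{(i)})\longrightarrow\theta\int u\,s_\nu\qquad(\lambda\to\infty)$$
*for every $i\le k$ and every bounded measurable $u$.*

*Proof.* **Step 1: construction.** Divide $[2,3]$ into $k$ equal intervals. Choose a smooth $\psi_l$ supported inside the $l$-th interval, with $0\le\psi_l\le1/4$ and $\int\psi_l^2\gamma_1\ge c/k$. Put
$$\xi_l=\lambda^2e_1+l\lambda e_2,\qquad D_l(x)=\psi_l(x_1)\cos(\xi_l^\top x).$$
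The functions $s_\nu,D_1,\dots,D_k$ have disjoint supports. By the Riemann–Lebesgue lemma, each $D_l$ tends weakly to $0$ in $L^2(\gamma)$.

Let $r$ be a fixed nonzero, nonnegative $C_c^\infty$ function multiplied by a polynomial of degree at most $2$. Choose the polynomial so that $r+\sum_lD_l$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $2$. This linear system has a fixed invertible Gram matrix, so $\|r\|_\infty\to0$. Define
$$F=1+\theta s_\nu/\gamma+\sum_lD_l+r,\qquad f^\lambda=\gamma F.$$
By Lemma B.1(a), $f^\lambda\in\mathcal F$ for large $\lambda$.

For $X\sim\gamma$, put $E_aw(t)=\mathbb E[w(X)\mid a^\top X=t]$. Then $(\gamma w)_a=\gamma_1E_aw$, and $E_a$ is a contraction from $L^2(\gamma)$ to $L^2(\gamma_1)$. Put $\Psi(x,y)=x\ln(x/y)-x+y$. When the current density is $\gamma W$, the gain in direction $a$ is
$$G(a)=\int\Psi(E_aF,E_aW)\,\gamma_1 .$$

Every iterate has $W$ continuous and bounded above and below by positive constants. This follows by induction from (1.1), and the constants depend only on the number of steps. Hence $G$ is continuous, and maximisers exist.

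We have $t^2/3\le\Psi(1+t,1)\le t^2$ for $|t|\le1/2$. The function
$$\Gamma_l(\rho)=\frac1{2\pi}\int\!\!\int_0^{2\pi}\Psi\big(1+\rho\psi_l(t)\cos\omega,\,1\big)\,d\omega\,\gamma_1(t)\,dt$$
is strictly increasing on $[0,1]$. It satisfies $\Gamma_l(1)\ge c_1/k$ for an absolute constant $c_1>0$. By Lemma B.1(c), we can choose $c_0$ so that
$$\theta^2\sup_a\int(s_\nu)_a^2/\gamma_1\le\frac{c_1}{2k}.\tag{B.1}$$

**Step 2: marginals along a sequence of directions.** Let $a=a(\lambda)$ be any directions, and let $\Pi$ be the orthogonal projection on $a^\perp$. Pass to a subsequence on which $|\Pi\xi_l|\to z_l\in[0,\infty]$ for each $l$. With $Y=\Pi X$,
$$E_aD_l(t)=\operatorname{Re}\Big(e^{ita^\top\xi_l}\,\mathbb E\big[\psi_l(ta^\top e_1+Y_1)\,e^{i\xi_l^\top Y}\big]\Big).\tag{B.2}$$
Fourier inversion of $\psi_l$ bounds the modulus of the expectation by
$$\frac1{2\pi}\int|\hat\psi_l(\omega)|\,e^{-|\Pi\xi_l+\omega\Pi e_1|^2/2}\,d\omega .$$
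Hence $E_aD_l\to0$ uniformly when $z_l=\infty$.

Suppose instead that $z_l<\infty$. Replacing $a$ by $-a$ where necessary, we have $a\to e_1$ and $a^\top\xi_l\to\infty$. For $l'\ne l$,
$$|\Pi(\xi_{l'}-\xi_l)|=|l'-l|\,\lambda\,|\Pi e_2|\to\infty,$$
so $z_{l'}=\infty$. Lemma B.1(a) and continuity give $E_a(s_\nu/\gamma)\to0$ uniformly. Since $\mathbb E|Y_1|\to0$ and $\psi_l$ is Lipschitz with compact support, (B.2) gives, uniformly in $t$,
$$E_aD_l(t)=e^{-z_l^2/2}\psi_l(t)\cos(ta^\top\xi_l)+o(1).\tag{B.3}$$

**Step 3: the run.** We prove the following by induction on $i\le k$. Every subsequence has a further subsequence on which
$$W:=g^{(i)}/\gamma=1+\sum_{l\in J}D_l+o(1)\quad\text{in }L^2(\gamma),\tag{B.4}$$
for some fixed set $J$ with $i$ elements. For $i=0$, take $J=\emptyset$.

Assume (B.4) for some $i<k$. The function $\Psi$ is Lipschitz on compact subsets of $(0,\infty)^2$, and $E_a$ is a contraction. So the remainder in (B.4) and the term $r$ change $G(a)$ by $o(1)$, uniformly in $a$. Along a subsequence as in Step 2, there are three cases.

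1. All $z_l$ are infinite. Then $\limsup G(a)\le c_1/(2k)$, by (B.1).
2. Some $z_l$ is finite and $l\in J$. Then $E_aF-E_aW\to0$ in $L^2(\gamma_1)$, so $G(a)\to0$.
3. Some $z_l$ is finite and $l\notin J$. Then $E_aW\to1$ and $E_aF=1+E_aD_l+o(1)$. Averaging the rapid oscillation in (B.3) gives $G(a)\to\Gamma_l(e^{-z_l^2/2})$.

For each $l\notin J$, the direction $\xi_l/|\xi_l|$ has limiting gain $\Gamma_l(1)\ge c_1/k$. The maximiser $a=a_{i+1}$ must therefore fall in case 3. Since $\Gamma_l$ is strictly increasing, it must have $z_l=0$.

Thus $a\to e_1$ and $\xi_l-(a^\top\xi_l)a\to0$. By (B.3), the multiplier in (1.1) satisfies
$$\frac{E_aF}{E_aW}(a^\top x)=1+\psi_l(a^\top x)\cos\big((a^\top\xi_l)\,a^\top x\big)+o(1)=1+D_l(x)+o(1)\quad\text{in }L^2(\gamma).$$
All factors are uniformly bounded, and the $D_l$ have disjoint supports. Multiplying (B.4) by this expression gives (B.4) at step $i+1$, with $J\cup\{l\}$ in place of $J$.

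**Step 4: conclusion.** Along the subsequences of Step 3,
$$(f^\lambda-g^{(i)})/\gamma=\theta s_\nu/\gamma+\sum_{l\notin J}D_l+o(1),$$
which tends weakly to $\theta s_\nu/\gamma$ in $L^2(\gamma)$. The limit does not depend on the subsequence, so the whole sequence converges. ∎

## Appendix C. Proofs

**Proof of Theorem 3.1.** Apply Lemma A.1 in $V$ to $f_V$ and $g_V^{[k]}$, with $m=\mathbf 1_{[0,N]}$ and $\varepsilon$ given by (2.2). Then use Plancherel's identity. ∎

**Proof of Theorem 3.2.** Lemma B.1(b) gives $\|s_\nu-P_Ns_\nu\|_2\le C\nu/N$. Hence there is $N_0\ge1$ such that $\|P_Ns_\nu\|_2\ge c$ whenever $N\ge N_0$ and $\nu=N/N_0$.

If $1\le N<N_0$, take $\nu=1$. Then $\|P_Ns_1\|_2\ge\|P_1s_1\|_2>0$, because $\hat s_1$ is analytic and not identically zero. In both cases $N/N_0\le\nu\le N$.

Apply Lemma B.2 with $u(x)=e^{-i\xi^\top x}$. The Fourier transforms of $f^\lambda-g^{(i)}$ are bounded by $2$ and converge pointwise to $\theta\hat s_\nu$. By dominated convergence,
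$$\|P_N(f^\lambda-g^{(i)})\|_2\to\theta\|P_Ns_\nu\|_2\ge c\sqrt{N^{d-1}/k}\qquad(i\le k).$$
This holds for every choice of runs, so the convergence is uniform over runs. Take $f=f^\lambda$ with $\lambda$ large. ∎

**Proof of Theorem 3.3.** Put $q=g^{[k]}$, $\varepsilon=\sqrt{K_0/(\kappa k)}$ and $\alpha=\max(d-3,0)/2$. We may assume $0<\varepsilon\le1$, since otherwise the upper bounds are trivial.

Let $\rho$ be a smooth radial density supported in $B_1$, and let $\rho_N=N^d\rho(N\,\cdot)$. Let $u$ be a test function for $\mathrm{BL}_R$ with $R$ finite. Let $U$ be the set of points within distance $1$ of its support. For $1\le N\le1/\varepsilon$,
$$|u-u*\rho_N|\le N^{-1}\mathbf 1_U,\qquad\|u\|_{(1)}\le CR^{d/2}.$$

Take $m(|\xi|)=(1+|\xi|^2)^{-1/2}\hat\rho(\xi/N)$. Since $\tau^{d-1}/(1+\tau^2)\le\tau^{2\alpha}$ and $\hat\rho$ decreases rapidly,
$$\sup_\tau\tau^{(d-1)/2}|m(\tau)|\le CN^\alpha,\qquad\|m(|\cdot|)\|_2\le CN^{\alpha+1/2}.$$
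We bound $\int(u*\rho_N)(q-f)$ by Parseval's formula, the Cauchy–Schwarz inequality and Lemma A.1. Using $\varepsilon\sqrt N\le1$, we obtain
$$\Big|\int u\,(q-f)\Big|\le CR^{d/2}N^\alpha\varepsilon+\frac1N\int_U(f+q).\tag{C.1}$$
From now on let $N=\varepsilon^{-1/(1+\alpha)}$. Then
$$N^\alpha\varepsilon=\frac1N=\Big(\frac{K_0}{\kappa k}\Big)^{1/\max(d-1,2)},$$
and the bound for finite $R$ follows.

*The case $R=\infty$.* We have $q_a\le2f_a+2(\sqrt{q_a}-\sqrt{f_a})^2$. Applied to the $d$ coordinates, this gives
$$\int_{|x|\ge t}(f+q)\le C(t^{-\mu}+\varepsilon^2).\tag{C.2}$$

Let $l_0=\lfloor\mu^{-1}\log_2N\rfloor$. Put $\omega_l(x)=\min\{1,(2-2^{-l}|x|)_+\}$ for $l\ge0$, and $\omega_{-1}=0$. Decompose a test function as
$$u=\sum_{l=0}^{l_0}u\,(\omega_l-\omega_{l-1})+u\,(1-\omega_{l_0}).$$
By (C.2), the last term contributes at most $C/N$.

The $l$-th term of the sum is an absolute constant times a test function supported in $B_{2^{l+1}}$. For $l\ge1$ it vanishes on $B_{2^{l-1}}$. Since $\varepsilon^2\le1/N\le2^{-l\mu}$, the corresponding set $U$ has $(f+q)$-mass at most $C2^{-l\mu}$.

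Choose $\mu'$ with $d/(2\alpha)<\mu'<\mu$. Apply (C.1) to the $l$-th term with $N2^{-l\mu'}\in[1,1/\varepsilon]$ in place of $N$. Its contribution is at most
$$\frac CN\Big(2^{-l(\alpha\mu'-d/2)}+2^{-l(\mu-\mu')}\Big).$$
Both series converge, which proves the upper bound.

*The lower bound.* By Lemma B.1(b), $u=s_\nu/(C\nu)$ is a test function for $\mathrm{BL}_1$. Lemma B.2 then gives $\mathrm{BL}_1(g^{(i)},f^\lambda)\ge c\theta/\nu$ for large $\lambda$ and all $i\le k$. Take $\nu=1$ if $d=2$, and $\nu=k^{1/(d-1)}$ if $d\ge3$. ∎

**Proof of Theorem 3.4.** Let $f=\gamma+\theta s_\nu$ with $0<\theta\le1$. Then $f\in\mathcal F$, and Lemma B.1(c) gives
$$K(\gamma_1,f_a)\le C\theta^2\nu^{1-d}\qquad\text{for every }a.$$
The iterates have ratios to $\gamma$ that are bounded above and below. Taking logarithms in (1.1) and integrating against $\gamma$ therefore gives
$$K(\gamma,g^{(i)})=K(\gamma,g^{(i-1)})-K(\gamma_1,g_{a_i}^{(i-1)})+K(\gamma_1,f_{a_i}).$$
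Whatever the directions, it follows that $K(\gamma,g^{(i)})\le Ck\theta^2\nu^{1-d}$ for $i\le k$.

Take $\nu=Tk^{1/(d-1)}$, where $T$ is a large constant. By Pinsker's inequality and Lemma B.1(b),
$$\int s_\nu\,(f-g^{(i)})\ge\theta\|s_\nu\|_2^2-C\theta\,T^{(1-d)/2}\ge c\theta .$$
Hence $\|f-g^{(i)}\|_1\ge c\theta$ and $\mathrm{BL}_1(f,g^{(i)})\ge c\theta/\nu$.

For the first assertion, take $\theta=\nu^{-\beta}/\max(1,C_\beta)$ and use Property A.1. For the second, take $\theta=1$. ∎

**Proof of Theorem 3.5.** Put $E_l=\|G_l-f\|_2$ and $\Theta=\Lambda/\inf_{B_{R_0}}g$. Since $f$ and $G_l$ belong to $\mathcal C$,
$$K(f,G_l)\le\int\frac{(f-G_l)^2}{G_l}\le\Theta E_l^2,\qquad E_l\le\Lambda\|g\|_2,\qquad M\le\Lambda\sup_a\|g_a\|_\infty .$$
Apply Theorem 3.1 to round $l$, with $N=2^l$ and $AN^{d-1}$ steps. Since $N^{d/2}\le N^{d-1}$,
$$\|P_N(q_l-f)\|_2\le c_d\left(\sqrt{\frac{4\pi dM\Theta}{\kappa A}}+\frac{\Theta\Lambda\|g\|_2}{\kappa A}\right)E_l\le2^{-\beta-1}E_l,$$
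provided that $A$ is large enough.

The projection on $\mathcal C$ does not increase the distance to $f$. Moreover,
$$g+P_N(q_l-g)-f=P_N(q_l-f)-(I-P_N)(f-g).$$
Therefore
$$E_{l+1}\le2^{-\beta-1}E_l+L2^{-l\beta}.$$
As $E_0\le L$, induction gives $E_l\le2^{\beta+1}L2^{-l\beta}$.

If step $k$ belongs to round $l$, then $k\le2A2^{l(d-1)}$. Hence $E_l\le CLk^{-\beta/(d-1)}$. By (1.2), $K(f,q)\le K(f,G_l)\le\Theta E_l^2$. Finally, $\Lambda^{-2}\le G_l/f\le\Lambda^2$, so Property A.1 gives $\Phi(G_l,f)\le CE_l^2$. ∎

**Proof of Theorem 3.6.** Let $M_n$ and $K_n$ be the values of $M$ and $K_0$ for the target $f_n$. We have $Q_Nf_n=P_N\mathbb P_n$ and $\|Q_Nu\|_2\le\sqrt e\,\|P_Nu\|_2$. Since $N\le N^{d-1}\le k$, Theorem 3.1 gives
$$\|\tilde f_n-f\|_2\le\|f-P_Nf\|_2+Z_n+C(M_n+K_n)\sqrt{N^{d-1}/k},\tag{C.3}$$
where $Z_n=\|P_N(\mathbb P_n-f)\|_2$.

Define also $Y_n=\|f_n-\mathbb Ef_n\|_2$ and
$$W_n=\frac1{2\pi}\iint e^{-\tau^2/(2N^2)}\,\big|\hat{\mathbb P}_n(\tau a)-\hat f(\tau a)\big|\,d\tau\,d\sigma(a).$$
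Since $\mathbb E|\hat{\mathbb P}_n(\xi)-\hat f(\xi)|^2\le1/n$,
$$\mathbb EZ_n^2\le c_d^2N^d/n,\qquad\mathbb EY_n^2\le CN^d/n,\qquad\mathbb EW_n\le N/\sqrt n\le\sqrt{N^d/n}.$$
Fourier inversion gives $M_n\le M+W_n$.

Let $\Sigma_n$ be the covariance of $f_n$. By Jensen's inequality, $\int f_n\ln f_n\le\ln\|f_n\|_2^2$. Using also $\ln x\le x$, we get
$$K_n=\int f_n\ln f_n+\frac12\ln\det(2\pi e\Sigma_n)\le(\|f\|_2+Y_n)^2+\pi e\Big(d+\frac1n\sum_i|X_i|^2\Big).$$
Taking expectations in (C.3) proves (i).

For (ii), changing one observation changes each of $Z_n$, $Y_n$ and $W_n$ by at most $CN^{d/2}/n$. By McDiarmid's inequality, each exceeds its mean by $t$ with probability at most $\exp(-ct^2n/N^d)$. This is summable in $n$, so all three tend to $0$ almost surely. By the strong law of large numbers, $M_n+K_n$ is then almost surely bounded. Since $f\in L^2$, the right side of (C.3) tends to $0$. ∎

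**Proof of Proposition 3.1.** Suppose the current density is $q=q_V\otimes\gamma_{V^\perp}$. Directions in $V^\perp$ have zero gain. Any other direction outside $V$ can be written $a=v\cos\omega+w\sin\omega$, with unit vectors $v\in V$ and $w\perp V$, and $0<\omega<\pi/2$.

Under both $f$ and $q$, we have $a^\top X=T\cos\omega+Z\sin\omega$, where $T=v^\top X$ and $Z$ is an independent standard Gaussian. Apply the chain rule to $(T,a^\top X)$ in both orders. It shows that $K(f_v,q_v)-K(f_a,q_a)$ is the mean relative entropy between the conditional laws of $T$ given $a^\top X$.

These conditional laws have densities proportional to $f_v$ and $q_v$, each multiplied by the same positive function. They coincide only if $f_v=q_v$. So either both gains vanish, or $v$ has a strictly larger gain than $a$.

A maximiser with positive gain therefore lies in $V$, and (1.1) preserves the product form. If the largest gain is zero, then $q=f$ by the Cramér–Wold theorem, and the run is constant from then on.

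For the last identity, integrate a test function over $V^\perp$ against $\gamma_{V^\perp}$. Conversely, every test function on $V$ is a test function on $\mathbb R^d$. ∎

**Proof of Corollary 3.1.** Here $M\le(2\pi b^2)^{-1/2}$ and $|\hat f(\xi)|\le e^{-b^2|\xi|^2/2}$. Hence $f-P_Nf$ is $O(e^{-b^2N^2/4})=O(1/k)$, both in $L^2$ and uniformly. Theorem 3.1 gives the first bound. The second follows from $\|P_Nu\|_\infty\le c_dN^{d/2}\|P_Nu\|_2$. ∎

## References

Bobkov, S. G., Götze, F. (2024). Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.

Draxler, F., Kühmichel, L., Rousselot, A., Müller, J., Schnörr, C., Köthe, U. (2023). On the convergence rate of Gaussianization with random rotations. arXiv:2306.13520.

Friedman, J. H., Stuetzle, W., Schroeder, A. (1984). Projection pursuit density estimation. *J. Amer. Statist. Assoc.* 79, 599–608.

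Gerber, P. R., Jiang, T., Polyanskiy, Y., Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

Huber, P. J. (1985). Projection pursuit. *Ann. Statist.* 13, 435–475.

Ibragimov, I. A., Khas'minskii, R. Z. (1983). Estimation of distribution density. *J. Soviet Math.* 21, 40–57.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15, 880–882.

Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99, 68–94.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Teubner and Wiley.

Nemirovskii, A. S., Nesterov, Yu. E. (1985). Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* 25(2), 21–30.

Niles-Weed, J., Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

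Thurin, G., Boyer, C., Nadjahi, K. (2026). Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.

Touboul, J. (2009). Projection pursuit through Φ-divergence minimisation. arXiv:0912.2883.
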